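# Short convergence proofs for trust-region methods on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Short proofs are given of the two main convergence theorems of Absil, Baker and Gallivan for the Riemannian trust-region method, under the original hypotheses. The global theorem assumes a cost bounded below, Lipschitz-type conditions on the cost and the retraction, bounded model Hessians, Cauchy decrease and a positive acceptance threshold. In that setting, $Cf-\min(\|\operatorname{grad} f\|,1)^2$ is shown to be nonincreasing along the iterates, for an explicit constant $C$. This one-step inequality replaces the usual exit-time argument in the proof that the gradient tends to zero. The local theorem assumes $C^2$ data, Lipschitz lifted Hessians, accurate model Hessians and truncated conjugate-gradient steps. It gives a superlinear order for sequences converging to a nondegenerate minimizer, and is derived here from a single Taylor estimate.

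**Key words.** Optimization on manifolds, trust region, truncated conjugate gradient, monotone quantity, global convergence, superlinear convergence.

## 1 Introduction

The Riemannian trust-region method of Absil, Baker and Gallivan [ABG07] minimizes a function $f$ on a manifold by working with quadratic models on tangent spaces. Its theory rests on two results. The global one [ABG07, Theorem 4.4, built on Theorem 4.2] says that the gradients at the iterates tend to zero. It requires a cost bounded below, Lipschitz-type conditions, bounded model Hessians, Cauchy decrease and a positive acceptance threshold. The local one [ABG07, Theorems 4.13 and 4.14] says that, with truncated conjugate gradients and sufficiently regular and accurate Hessians, convergence to a nondegenerate minimizer is superlinear. Detailed proofs appear in [ABG06] and [AMS08, Section 7.4]. The purpose of this paper is to prove the same statements more simply.

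The global result has two parts. The first, which goes back to Powell [Pow75], is that the gradients tend to zero along a subsequence. The second is the passage to the whole sequence. The proofs of the second part known to us all follow the iterates over a stretch of iterations of unknown length. Shultz, Schnabel and Byrd [SSB85] place a ball around an iterate, wait until the iterates leave it, and sum the decreases up to that time, distinguishing cases according to the radii encountered. This is the route of [NW99] and [ABG07]. The alternative is to extract pairs of indices between which the gradient norm crosses a gap [CGT00, BSV14]. Recent papers still sum over such stretches [Ant26, DSC26] or refer to the classical proof [RB26]. Curtis, Lubberts and Robinson [CLR18] avoid the second part, but by changing the radius update.

We leave the algorithm unchanged and look at one iteration only. In one step, the gradient norm can fall by at most a multiple of the radius, and also by at most its own value. The minimum of these two quantities is, up to constants, the minimum that occurs in the Cauchy decrease. Consequently
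$$C f(x_k)-\min(\|\operatorname{grad} f(x_k)\|,1)^2$$
is nonincreasing, and for a monotone sequence a subsequence determines the limit. No ball, exit time or crossing indices are needed. Bounding the increments of a squared gradient norm is familiar in stochastic approximation [Bot98], but we know of no earlier use of this monotonicity for trust-region methods.

For the local result, [ABG07] converts distances to gradient norms and back, using a Taylor formula with parallel transport, three further lemmas and six intermediate estimates. We instead lift the minimizer to the current tangent space, where it is an exact stationary point of the lifted cost, and compare the step with it. This device is due to Sprecher [Spr16], who applied it to the exact Newton method for three times differentiable costs. Here it is adapted to inexact, safeguarded steps and $C^2$ data. One Taylor estimate then yields the inactivity of the trust region, the rate in distance and the rate in gradient norm. Local results under other hypotheses can be found in [ZXHJ23, RB24].

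The algorithm is recalled in Section 2 and its inner iteration in Section 3. Section 4 contains the convergence proofs, none of which invokes a result of [ABG07]. It also includes the attraction property of nondegenerate minimizers, which needs a positivity hypothesis on the models. Section 5 concludes.

## 2 The algorithm

Let $M$ be a finite-dimensional Riemannian manifold, with metric $\langle\cdot,\cdot\rangle$ and distance $\operatorname{dist}$, and let $f:M\to\mathbb R$ be $C^1$.

**Definition 2.1 (retraction).** A retraction is a $C^1$ map $R:TM\to M$ whose restriction $R_x$ to each $T_xM$ satisfies $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$.

In [ABG07] it is also assumed that $M$ is complete and that $R_x\xi\ne x$ for $\xi\neq0$. We will not need this.

The lifted cost at $x$ is $\hat f_x=f\circ R_x$. At an iterate $x_k$ we write $\hat f_k=\hat f_{x_k}$ and $g_k=\operatorname{grad} f(x_k)=\operatorname{grad}\hat f_k(0)$. The model is
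$$m_k(\eta)=f(x_k)+\langle g_k,\eta\rangle+\tfrac12\langle H_k\eta,\eta\rangle,\qquad \eta\in T_{x_k}M,$$
where $H_k$ is a symmetric linear operator.

**Algorithm 1 (Riemannian trust region).** Fix $x_0\in M$, $0<\Delta_0<\bar\Delta$ and $\rho'\in[0,\frac14)$. For $k=0,1,\dots$:

1. Choose $\eta_k\in T_{x_k}M$ with $\|\eta_k\|\le\Delta_k$, and put
$$p_k=m_k(0)-m_k(\eta_k),\qquad \rho_k=\frac{f(x_k)-\hat f_k(\eta_k)}{p_k}.$$
2. If $\rho_k<\frac14$, put $\Delta_{k+1}=\frac14\Delta_k$. If $\rho_k>\frac34$ and $\|\eta_k\|=\Delta_k$, put $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$. Otherwise put $\Delta_{k+1}=\Delta_k$.
3. If $\rho_k>\rho'$, accept the step: $x_{k+1}=R_{x_k}\eta_k$. Otherwise put $x_{k+1}=x_k$.

The steps are required to satisfy the Cauchy decrease inequality
$$p_k\ge c_1\|g_k\|\min\Big(\Delta_k,\frac{\|g_k\|}{\|H_k\|}\Big) \tag{1}$$
for some $c_1>0$, where the quotient is $+\infty$ if $H_k=0$. Thus $p_k$ can vanish only at a stationary point. In that case we set $\rho_k=0$, so that the iterate does not move.

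### 2.1 Discussion

Three consequences of the definitions will be used.

First, the actual decrease $d_k=f(x_k)-f(x_{k+1})$ equals $\rho_kp_k$ for an accepted step and $0$ for a rejected one. Hence $f(x_k)$ is nonincreasing. If it is bounded below, it has a limit $f_\infty$, and $d_k\to0$.

Second, when $p_k>0$,
$$|\rho_k-1|=|\hat f_k(\eta_k)-m_k(\eta_k)|/p_k. \tag{2}$$

Third, if $\rho_k\to1$, then from some index on every step is accepted and no radius is reduced. In particular,
$$\rho_k\to1\quad\Longrightarrow\quad\inf_k\Delta_k>0. \tag{3}$$

## 3 Computing the step

The global analysis applies to any steps satisfying (1). The order of convergence concerns the Steihaug–Toint method [Ste83, Toi81], with parameters $\theta,\kappa>0$.

**Algorithm 2 (truncated conjugate gradient).** If $g_k=0$, return $0$. Otherwise put $\eta^0=0$, $r_0=g_k$ and $u_0=-g_k$. For $j=0,1,\dots$:

1. If $\langle u_j,H_ku_j\rangle\le0$, return a point of norm $\Delta_k$ on the line $\eta^j+\mathbb Ru_j$ with the smallest model value.
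2. Put $\alpha_j=\|r_j\|^2/\langle u_j,H_ku_j\rangle$ and $\eta^{j+1}=\eta^j+\alpha_ju_j$. If $\|\eta^{j+1}\|\ge\Delta_k$, return the point of norm $\Delta_k$ on the segment $[\eta^j,\eta^{j+1}]$.
3. Put $r_{j+1}=r_j+\alpha_jH_ku_j$. If $\|r_{j+1}\|\le\|r_0\|\min(\|r_0\|^\theta,\kappa)$, return $\eta^{j+1}$.
4. Put $u_{j+1}=-r_{j+1}+(\|r_{j+1}\|^2/\|r_j\|^2)\,u_j$.

The loop ends after at most $\dim M$ passes, by the finite termination of conjugate gradients [HS52]. Algorithm 1 with these steps is called Algorithm 1–2. The next lemma is classical [Pow75, Ste83].

**Lemma 3.1.** *The output $\eta_k$ of Algorithm 2 satisfies (1) with $c_1=\frac12$. If $\|\eta_k\|<\Delta_k$, then $\|\operatorname{grad} m_k(\eta_k)\|\le\|g_k\|^{1+\theta}$.*

*Proof.* We may assume $g_k\neq0$. The recurrences give $r_j=\operatorname{grad} m_k(\eta^j)$. Steps 1 and 2 only return boundary points, so the second claim follows from the test in step 3.

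We have $\langle r_j,u_j\rangle=-\|r_j\|^2$ by induction: this identity and the choice of $\alpha_j$ give $\langle r_{j+1},u_j\rangle=0$, which gives the identity for $j+1$. Hence $t\mapsto m_k(\eta^j+tu_j)$ decreases on $[0,\alpha_j]$, or on $[0,\infty)$ if the curvature is nonpositive. So no pass increases the model, and the first pass minimizes it over the points $-tg_k/\|g_k\|$ with $0\le t\le\Delta_k$. Taking $t=\min(\Delta_k,\|g_k\|/\|H_k\|)$ yields $p_k\ge t\|g_k\|-\frac12t^2\|H_k\|\ge\frac12t\|g_k\|$. ∎

## 4 Convergence analysis

### 4.1 Global convergence

Theorems 4.2 and 4.4 have the same numbers and hypotheses as in [ABG07]. The regularity conditions are used only at iterates, so it suffices that they hold on the level set $\{x: f(x)\le f(x_0)\}$.

**Definition 4.1 (radial Lipschitz condition).** The lifted cost is radially Lipschitz continuously differentiable if there are $\beta_{RL},\delta_{RL}>0$ such that
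$$\big|D\hat f_x(t\xi)[\xi]-D\hat f_x(0)[\xi]\big|\le\beta_{RL}\,t$$
for all $x$, all unit vectors $\xi\in T_xM$ and all $0\le t<\delta_{RL}$.

The proof of the first theorem is a compressed form of the classical argument [Pow75].

**Theorem 4.2.** *Let $\{x_k\}$ be generated by Algorithm 1, with $\rho'\in[0,\frac14)$ and steps satisfying (1). Assume that $f$ is $C^1$ and bounded below on the level set, that the condition of Definition 4.1 holds, and that $\|H_k\|\le\beta$ for some $\beta>0$ and all $k$. Then $\liminf_{k}\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all large $k$. For these $k$, (1) and $\Delta_k\le\bar\Delta$ give $p_k\ge\sigma\Delta_k$, where $\sigma=c_1\varepsilon\min(1,\varepsilon/(\beta\bar\Delta))$.

If $\rho_k\ge\frac14$, the step is accepted and $\Delta_{k+1}\le2\Delta_k\le 2p_k/\sigma\le8d_k/\sigma$. Otherwise $\Delta_{k+1}=\frac14\Delta_k$. In both cases
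$$\Delta_{k+1}\le\tfrac14\Delta_k+8d_k/\sigma .$$
The radii are bounded and $d_k\to0$, so taking upper limits gives $\Delta_k\to0$.

Once $\Delta_k<\delta_{RL}$, integrating the radial Lipschitz condition along $\eta_k$ gives $|\hat f_k(\eta_k)-m_k(\eta_k)|\le\frac12(\beta_{RL}+\beta)\Delta_k^2$. By (2), $|\rho_k-1|\le(\beta_{RL}+\beta)\Delta_k/(2\sigma)\to0$. Now (3) contradicts $\Delta_k\to0$. ∎

The main theorem requires one more condition on the cost and one on the retraction.

**Definition 4.3 (Lipschitz gradient).** Let $M$ have injectivity radius $i(M)>0$. The function $f$ is Lipschitz continuously differentiable if, for some $\beta_1$,
$$\|P\operatorname{grad} f(y)-\operatorname{grad} f(x)\|\le\beta_1\operatorname{dist}(x,y)\quad\text{whenever }\operatorname{dist}(x,y)<i(M), \tag{4}$$
where $P$ is parallel transport from $y$ to $x$ along the minimizing geodesic.

The condition on the retraction is that, for some $\mu,\delta_\mu>0$ and all $x$,
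$$\mu\operatorname{dist}(x,R_x\xi)\le\|\xi\|\quad\text{whenever }\|\xi\|\le\delta_\mu. \tag{5}$$

**Theorem 4.4.** *In addition to the hypotheses of Theorem 4.2, assume $\rho'>0$, (4) and (5). Then*
$$\lim_{k\to\infty}\|\operatorname{grad} f(x_k)\|=0 .$$

*Proof.* Put $a_k=\min(\|g_k\|,1)$ and
$$\delta=\min\big(\delta_\mu,\tfrac12\mu\, i(M)\big),\qquad L=\max(\beta,\ \beta_1/\mu,\ 1/\delta),\qquad C=\frac{2L}{c_1\rho'} .$$
We show that $V_k=Cf(x_k)-a_k^2$ is nonincreasing. A rejected step leaves it unchanged, so consider an accepted one.

First, $a_k-a_{k+1}\le L\Delta_k$. If $\Delta_k>\delta$, this holds because $a_k\le1$. If $\Delta_k\le\delta$, then $\operatorname{dist}(x_k,x_{k+1})\le\Delta_k/\mu<i(M)$ by (5), and the bound follows from (4) because $P$ is an isometry. Trivially, also $a_k-a_{k+1}\le a_k$. Therefore
$$a_k^2-a_{k+1}^2\ \le\ 2a_k(a_k-a_{k+1})\ \le\ 2L\,a_k\min\Big(\Delta_k,\frac{a_k}{L}\Big)\ \le\ \frac{2L}{c_1}\,p_k\ \le\ Cd_k, \tag{6}$$
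where the last two inequalities are (1) and $d_k\ge\rho'p_k$. This says that $V_{k+1}\le V_k$.

By Theorem 4.2, a subsequence of $V_k$ tends to $Cf_\infty$. Hence $V_k\ge Cf_\infty$ for every $k$, that is,
$$a_k^2\le C\,(f(x_k)-f_\infty). \tag{7}$$
The right-hand side tends to zero. ∎

A bound of the type (7) is also what the exit-time argument of [SSB85] produces. The difference is that (6) involves a single iteration. It has a simple continuous counterpart: if $\|\nabla^2f\|\le L$ on $\mathbb R^n$, then $2Lf-\|\nabla f\|^2$ is nonincreasing along the negative gradient flow.

The truncation at $1$ is needed only because (4) and (5) are local. In $\mathbb R^n$ with $R_x\eta=x+\eta$, one may take $a_k=\|g_k\|$ and $L=\max(\beta,\beta_1)$. The hypothesis $\rho'>0$, which enters only in the last inequality of (6), cannot be dropped [Yua98].

### 4.2 Local convergence

Throughout this section, $v$ is a nondegenerate local minimizer: $\operatorname{grad} f(v)=0$ and $\operatorname{Hess} f(v)$ is positive definite. Its smallest and largest eigenvalues are denoted by $\lambda$ and $\Lambda$.

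If the smallest eigenvalue $\lambda_k$ of $H_k$ is positive, then $0\le p_k\le\|g_k\|\|\eta_k\|-\frac12\lambda_k\|\eta_k\|^2$, and so
$$\|\eta_k\|\le2\|g_k\|/\lambda_k. \tag{8}$$
We need one lemma about retractions.

**Lemma 4.5.** *Let $x_k\to v$.*

*(i) For large $k$ there are $\xi_k\in T_{x_k}M$ with $R_{x_k}\xi_k=v$ and $\|\xi_k\|\to0$.*

*(ii) If $\zeta_k,\zeta_k'\in T_{x_k}M$ have norms tending to zero, then the singular values of $DR_{x_k}(\zeta_k)$ tend to $1$, and*
$$\operatorname{dist}(R_{x_k}\zeta_k,R_{x_k}\zeta_k')=(1+o(1))\,\|\zeta_k-\zeta_k'\|.$$

*Proof.* Take a chart centered at $v$ in which the metric at $v$ is Euclidean. By continuity of the metric, Riemannian norms and distances agree with Euclidean ones up to factors that tend to $1$ as the points approach $v$.

In this chart, $R(x,\xi)$ is a $C^1$ map with $R(0,0)=0$ and $\partial_\xi R(0,0)=I$. The implicit function theorem gives (i). Since $\partial_\xi R\to I$ as $(x,\xi)\to(0,0)$, the mean value inequality gives $R(x_k,\zeta_k)-R(x_k,\zeta'_k)=\zeta_k-\zeta_k'+o(\|\zeta_k-\zeta_k'\|)$, and (ii) follows. ∎

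We first record the attraction property, which is not used afterwards. The proof is the standard capture argument [Ber95].

**Proposition 4.6 (attraction).** *Let the hypotheses of Theorem 4.2 hold. Assume that there are $\lambda_*>0$ and a neighborhood $W$ of $v$ such that $\lambda_k\ge\lambda_*$ whenever $x_k\in W$. Then $x_k\to v$ whenever $x_0$ is close enough to $v$.*

*Proof.* Choose a compact neighborhood $B\subset W$ of $v$ in which $v$ is the only stationary point and the only minimizer. By (8) and continuity, there is an open neighborhood $U\subset B$ of $v$ such that $x_k\in U$ implies $x_{k+1}\in B$. Since $f(x_k)$ is nonincreasing, iterates that start in the neighborhood $\{x\in U: f(x)<\inf_{B\setminus U}f\}$ of $v$ stay in it. By Theorem 4.2 and compactness, a subsequence tends to $v$, so $f_\infty=f(v)$. Every accumulation point then minimizes $f$ on $B$, and so equals $v$. ∎

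The corresponding statement [ABG07, Theorem 4.12] has a norm bound in place of the positivity hypothesis, and this is not enough. Take $f(x)=\sin^2(\pi x)-\sin^2(\pi x/2)$ on $\mathbb R$, with $R_x\eta=x+\eta$, $v=0$, $\Delta_0=1$ and $H_k=-1$. Both $H_k$ and its inverse are bounded. For small $x_0\ne0$, Algorithm 2 returns $\eta_0=\pm1$, and $\rho_0\to2$ as $x_0\to0$. The step is accepted and $f(x_1)$ is close to $-1<f(v)$, so the iterates cannot converge to $v$.

The next two theorems contain Theorems 4.13 and 4.14 of [ABG07] and have the same hypotheses.

**Theorem 4.7 (order of convergence).** *Consider Algorithm 1–2, with $f$ and $R$ of class $C^2$. Assume that, for some $\beta_H,\beta_L,\delta_1,\delta_2>0$,*
$$\|H_k-\operatorname{Hess}\hat f_k(0)\|\le\beta_H\|g_k\|\quad\text{for all }k, \tag{9}$$
$$\|\operatorname{Hess}\hat f_x(\xi)-\operatorname{Hess}\hat f_x(0)\|\le\beta_L\|\xi\|\quad\text{whenever }\operatorname{dist}(x,v)<\delta_1,\ \|\xi\|<\delta_2. \tag{10}$$
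*Fix any $c>(\Lambda^{1+\theta}+\beta_H\Lambda+\frac12\beta_L)/\lambda$. Then every sequence of iterates converging to $v$ satisfies, for all large $k$,*
$$\operatorname{dist}(x_{k+1},v)\le c\,\operatorname{dist}(x_k,v)^{\min(1+\theta,\,2)} .$$

*Proof.* If some $g_k$ vanishes, the sequence is constant from then on, hence equal to $v$. We therefore assume that $g_k\ne0$ for all $k$, and we take $k$ large.

*The model.* The operator $\operatorname{Hess}\hat f_x(0)$ depends continuously on $x$. At $x=v$ it equals $\operatorname{Hess} f(v)$, because $(f\circ\gamma)''(0)=\langle\operatorname{Hess} f(v)\gamma'(0),\gamma'(0)\rangle$ for every $C^2$ curve $\gamma$ with $\gamma(0)$ equal to the stationary point $v$. Since $\|g_k\|\to0$, (9) shows that the extreme eigenvalues $\lambda_k,\Lambda_k$ of $H_k$ tend to $\lambda,\Lambda$.

Integrating $(\operatorname{Hess}\hat f_k(t\xi)-H_k)\xi$ over $t\in[0,1]$ and using (9) and (10), we obtain, for $\|\xi\|<\delta_2$,
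$$\|\operatorname{grad}\hat f_k(\xi)-\operatorname{grad} m_k(\xi)\|\le E_k(\xi):=\big(\beta_H\|g_k\|+\tfrac12\beta_L\|\xi\|\big)\|\xi\|. \tag{11}$$

*The trust region becomes inactive.* By (8), $\|\eta_k\|\to0$. Inserting $\Delta_k\ge\|\eta_k\|$ and $\|g_k\|\ge\frac12\lambda_k\|\eta_k\|$ into (1) gives $p_k\ge\lambda_k^2\|\eta_k\|^2/(8\Lambda_k)$. On the other hand, (11) gives
$$|\hat f_k(\eta_k)-m_k(\eta_k)|\le\|\eta_k\|E_k(\eta_k)=o(\|\eta_k\|^2).$$
Hence $\rho_k\to1$ by (2). Thus the steps are accepted, and $\|\eta_k\|<\Delta_k$ by (3). With Lemma 3.1,
$$x_{k+1}=R_{x_k}\eta_k,\qquad\|\operatorname{grad} m_k(\eta_k)\|\le\|g_k\|^{1+\theta}. \tag{12}$$

*Comparison with the lifted minimizer.* Let $\xi_k$ be as in Lemma 4.5(i). Since $R_{x_k}\xi_k=v$ is stationary, $\operatorname{grad}\hat f_k(\xi_k)=0$. So (11) reads $\|g_k+H_k\xi_k\|\le E_k(\xi_k)$. As $E_k(\xi_k)=o(\|\xi_k\|)$, this gives $\|g_k\|\le(\Lambda+o(1))\|\xi_k\|$. Together with (12), it also gives
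$$\begin{aligned}\lambda_k\|\eta_k-\xi_k\|&\le\|\operatorname{grad} m_k(\eta_k)-\operatorname{grad} m_k(\xi_k)\|\le\|g_k\|^{1+\theta}+E_k(\xi_k)\\ &\le(1+o(1))\Big(\Lambda^{1+\theta}\|\xi_k\|^{1+\theta}+\big(\beta_H\Lambda+\tfrac12\beta_L\big)\|\xi_k\|^2\Big).\end{aligned}$$
By Lemma 4.5(ii), $\|\xi_k\|=(1+o(1))\operatorname{dist}(x_k,v)$ and $\|\eta_k-\xi_k\|=(1+o(1))\operatorname{dist}(x_{k+1},v)$. The result follows. ∎

The constant improves on that of [ABG07], in which $\beta_H\Lambda$ carries an extra factor $\Lambda/\lambda$ and $\beta_L$ carries a factor $(\Lambda/\lambda)^2$. The first step of the proof also shows that, for $C^2$ data, (9) implies the positivity hypothesis of Proposition 4.6.

Evaluating (11) at $\eta_k$ instead of $\xi_k$ gives the rate in terms of the gradient.

**Theorem 4.8.** *Assume the hypotheses of Theorem 4.7, and let $\theta<1$ and $c_g>1$. Then every sequence of iterates converging to $v$ satisfies $\|g_{k+1}\|\le c_g\|g_k\|^{1+\theta}$ for all large $k$.*

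*Proof.* We may again assume that no $g_k$ vanishes. By (12) and the chain rule, $\operatorname{grad}\hat f_k(\eta_k)=DR_{x_k}(\eta_k)^*g_{k+1}$. Lemma 4.5(ii), (11) and (12) then give
$$\|g_{k+1}\|\le(1+o(1))\big(\|g_k\|^{1+\theta}+E_k(\eta_k)\big).$$
By (8), $E_k(\eta_k)=O(\|g_k\|^2)=o(\|g_k\|^{1+\theta})$. ∎

## 5 Conclusion

The global convergence theorem and the order-of-convergence theorems of [ABG07] have been proved under their original hypotheses, so their applications in that paper are unaffected. Globally, the analysis of excursions of the iterates is replaced by the one-step inequality (6). Locally, the estimate (11) and an elementary lemma in one chart replace the Taylor formula with parallel transport and the comparison of gradient norms with distances.
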